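# The Exchange Rate between Bit-Decomposed and Direct Transmission of Gray-Scale Images

Claude

*Autonomous unpublished manuscript*

## Abstract

A picture with $Q$ gray levels can be sent directly, or divided by thresholds into $Q-1$ binary layers which are sent separately. We ask by what factor $K$ the noise variance of the direct channel must exceed that of each layer for Bayes-optimal restoration to give the same mean square error $H$. For Gaussian channels and every ferromagnetic $Q$-Ising prior we prove $1\le K\le Q-1$, and both bounds are attained. We then treat the square lattice with a fixed frame, in the limit of many gray levels followed by the limit of a large picture. There $K$ is of order $\sqrt H$, uniformly in the noise strength. The ratio $K/\sqrt H$ tends to $4\sqrt{\zeta(3)}$ for weak noise and to $2\sqrt\pi$ for strong noise. In the latter case we determine the error itself, including a $\ln\ln$ correction and the constant term. The lower bound comes from an inequality of Cramér–Rao type, which holds for any Gaussian prior although the Fisher information of the layers is infinite.

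## I. INTRODUCTION

In the statistical mechanics of image restoration, the posterior distribution of a picture is regarded as a spin system in a random field. The best restoration is a thermal average taken at the true values of the hyper-parameters [1]. Inoue and Carlucci treated gray-scale pictures in this way with $Q$-Ising spins [2].

Tadaki and Inoue [3] proposed to divide such a picture into $Q-1$ threshold layers before transmission. They compared these bit-decomposed data with direct transmission at one ratio of noise variances, namely $Q-1$, for which the two received pictures are equally degraded. The layers were better in the infinite-range model with $Q=3$. From simulations they concluded that the layers are favored by smooth pictures, and they expected the advantage to grow with $Q$.

This suggests a quantitative question. At what ratio of noise variances do the two methods break even, and what property of the picture determines it? We call this ratio the *exchange rate*. We find its exact range for ferromagnetic priors and Gaussian noise. For two-dimensional pictures with many gray levels, we show that it is set by the width of the posterior distribution and not by $Q$.

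Several earlier results are close to this question. Threshold division contracts Euclidean distances between pictures. The entropic Kneser–Poulsen theorem of Aishwarya and Li [4] therefore implies that, at equal Gaussian noise variance, direct transmission carries at least as much mutual information, for every prior. We shall see that the corresponding statement for the mean square error needs an assumption on the prior.

When the gray levels are dense, each pixel becomes a change point observed in white noise. A single change point was analyzed by Ibragimov and Khas'minskii [5], and its exact risk was found by Rubin and Song [6]. For a whole boundary, minimax rates [7] and posterior contraction rates [8] are known over smoothness classes. Our posterior is also a planted, finite-temperature version of an elastic surface in a Brownian potential, whose ground-state exponents were obtained by Dembin, Elboim and Peled [9]. These results do not cover the strong-noise regime below, in which a diverging number of change points must be restored jointly and the error is required up to $o(1)$.

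Section II defines the exchange rate and states the two theorems. Section III treats general ferromagnetic priors. In Sec. IV we take the limit of many gray levels and solve the weak-noise case. Sections V and VI give matching lower and upper bounds for strong noise, and Sec. VII contains a summary and discussions.

## II. GENERAL FORMULATION

### A. Image restoration

The original picture $\xi$ has finitely many pixels $\xi_i\in\{0,\dots,Q-1\}$. We call its prior *ferromagnetic* if

$$
P(\xi)\propto\prod_i\omega_i(\xi_i)\,\exp\Big[-\sum_{(ij)}J_{ij}(\xi_i-\xi_j)^2\Big],\qquad J_{ij}\ge0,\quad\omega_i\ge0 .\tag{1}
$$

This includes the lattice and infinite-range models of Ref. [3]. The layers are $\xi_{i,k}=\mathbf 1\{\xi_i\ge k\}$ for $1\le k\le Q-1$, so that $\xi_i=\sum_k\xi_{i,k}$. The two Gaussian channels are

$$
\tau_{i,k}=\sqrt s\,\xi_{i,k}+z_{i,k}\quad\text{(bit-decomposed)},\qquad
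\tau_i=\sqrt{s'}\,\xi_i+z_i\quad\text{(direct)},\tag{2}
$$

where the $z$'s are independent standard Gaussian variables. The layers may instead pass through a binary symmetric channel with error rate $p<1/2$. In that case we put $s=\beta_\tau^2$, where $\beta_\tau=\ln[(1-p)/p]$.

### B. Mean square error and exchange rate

Fix a pixel $0$ whose value is not deterministic. Let $H_B(s)$ and $H_Q(s')$ be the mean square errors of the posterior mean of $\xi_0$ for bit-decomposed and direct transmission. The true prior and channel are used throughout. We do not round the posterior mean; rounding would add at most $1/4$ to the error.

The function $H_Q$ decreases continuously and strictly from $\operatorname{Var}\xi_0$ to $0$, as Eq. (7) below shows. For $s>0$ we can thus define the exchange rate $K$ by

$$
H_B(s)=H_Q(s/K).\tag{3}
$$

A small $K$ is favorable to the layers. The condition of equal degradation in Ref. [3] is $s'=s/(Q-1)$.

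**Theorem 1.** *For the Gaussian channels (2), every ferromagnetic prior and every $s>0$,*

$$
1\le K\le Q-1 .
$$

*Both bounds are attained. The upper bound holds for every prior, while the lower bound fails for some non-ferromagnetic priors.*

### C. Two-dimensional pictures with many gray levels

Let the pixels form the square $D_N=\{-N,\dots,N\}^2$, surrounded by a frame fixed at the level $\lfloor Q/2\rfloor$. We take

$$
P(\xi)\propto\exp\Big[-\frac1{2a^2}\sum_{(ij)}(\xi_i-\xi_j)^2\Big],\tag{4}
$$

where the sum runs over nearest-neighbor bonds, including those to the frame. Thus $a^2$ is proportional to the source temperature. By the *many-level limit* we mean

$$
a\to\infty,\qquad Q/a\to\infty,\qquad as\to\lambda\in(0,\infty)\tag{5}
$$

at fixed $N$, followed by $N\to\infty$. The parameter $\lambda$ is the signal-to-noise ratio carried by $a$ consecutive layers.

**Theorem 2.** *Let the prior be (4), and let the layers pass through the Gaussian or the binary symmetric channel. The direct channel is Gaussian. In the many-level limit,*

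$$
H_B/a^2\to M(\lambda),\qquad K/\sqrt{H_B}\to r(\lambda),
$$

*where $M$ and $r$ are the same for both channels and have the following properties.*

*(i) As $\lambda\to0$, we have $r(\lambda)\to2\sqrt\pi$ and*

$$
M(\lambda)=\frac1{4\pi}\Big[\ln\frac1\lambda+\frac12\ln\ln\frac1\lambda+\ln32\Big]+o(1).\tag{6}
$$

*(ii) As $\lambda\to\infty$, we have $r(\lambda)\to4\sqrt{\zeta(3)}$ and $\lambda^2M(\lambda)\to16\zeta(3)$.*

*(iii) $0<\inf_\lambda r(\lambda)\le\sup_\lambda r(\lambda)<\infty$.*

Part (ii) follows quickly from Ref. [6]. Most of our work concerns part (i).

## III. ANALYSIS OF FERROMAGNETIC PRIORS

We shall use a standard formula of filtering theory. Suppose that the data include $\sqrt t\,b(\xi)$ plus white noise, where $b$ takes values in a Euclidean space or in $L^2$. If $f(\xi)$ and $\|b(\xi)\|$ have all moments, then the error in estimating $f$ is absolutely continuous in $t$, and

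$$
\frac d{dt}\,E\operatorname{Var}(f\mid\text{data})=-E\,\big\|\operatorname{Cov}(f,b\mid\text{data})\big\|^2 .\tag{7}
$$

Indeed, such data are equivalent to observing $dY=b\,dt+dW$ up to time $t$. Writing $\langle\cdot\rangle$ for the posterior mean, Itô's formula gives $d\langle f\rangle=\operatorname{Cov}(f,b\mid\text{data})\cdot(dY-\langle b\rangle dt)$, and the last factor is a Brownian increment [10]. The Itô isometry gives (7).

**Proof of Theorem 1.** The variable $(Q-1)^{-1/2}\sum_k\tau_{i,k}$ is an output of the direct channel with $s'=s/(Q-1)$. Hence $H_B(s)\le H_Q(s/(Q-1))$ for every prior, which is the upper bound.

For the lower bound we interpolate in the manner of Slepian [11]. Send the picture directly with parameter $ts$ and, independently, in layers with parameter $(1-t)s$. Let $H(t)$ be the error using all these data, and put $\chi_{i,k}=\operatorname{Cov}(\xi_0,\xi_{i,k}\mid\text{data})$. Equation (7) gives

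$$
H'(t)=-s\,E\sum_i\Big[\Big(\sum_k\chi_{i,k}\Big)^2-\sum_k\chi_{i,k}^2\Big].\tag{8}
$$

The data change only the weights $\omega_i$, so the posterior is again of the form (1). This form satisfies the FKG lattice condition, and consequently increasing functions have nonnegative covariance [12]. Thus $\chi_{i,k}\ge0$ and $H'\le0$. It follows that $H_Q(s)\le H_B(s)$, that is, $K\ge1$.

A single pixel supported on $\{0,1\}$ has $K=1$, and one supported on $\{0,Q-1\}$ has $K=Q-1$.

Finally, take $Q=3$ and two pixels, with $\xi_1$ uniform and $\xi_0=\mathbf 1\{\xi_1=1\}$. Then $\operatorname{Var}\xi_0=2/9$ and $\operatorname{Cov}(\xi_0,\xi_1)=0$, while the covariances of $\xi_0$ with the two layers of $\xi_1$ are $\pm1/9$. By (7), $H_Q'(0)=-4/81$ and $H_B'(0)=-6/81$. Hence $K\to2/3$ as $s\to0$. ∎

## IV. LIMIT OF MANY GRAY LEVELS

### A. Limiting model

Let $A$ be the matrix on $D_N$ with diagonal entries $4$ and nearest-neighbor entries $-1$. The Gaussian free field $\varphi$ is the centered Gaussian vector with covariance $A^{-1}$. Its layers are observed as

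$$
Y_i(dx)=\sqrt\lambda\,\mathbf 1\{x<\varphi_i\}\,dx+W_i(dx),\qquad x\in\mathbb R,\tag{9}
$$

where the $W_i$ are independent white noises. Up to a known term, the signal is $\sqrt\lambda\,b(\varphi)$, with

$$
b(\varphi)=\big(\mathbf 1\{x<\varphi_i\}-\mathbf 1\{x<0\}\big)_{i,x},\qquad\|b(\varphi)-b(\sigma)\|^2=|\varphi-\sigma|_1 .
$$

Let $B_i$ be the two-sided Brownian motion obtained by integrating $W_i$. The posterior density at $\sigma$ is proportional to

$$
\exp\Big[-\tfrac12\sigma\cdot A\sigma+\sum_iV_i(\sigma_i-\varphi_i)\Big],\qquad
V_i(u)=\sqrt\lambda\,[B_i(\varphi_i+u)-B_i(\varphi_i)]-\tfrac\lambda2|u| .\tag{10}
$$

Write $M_N(\lambda)=E\operatorname{Var}(\varphi_0\mid Y)$. For the direct observation $\sqrt\mu\,\varphi_i+z_i$, the error is $G_N(\mu)=[(A+\mu)^{-1}]_{00}$.

**Lemma 3.** *Under (5), at fixed $N$, $H_B(s)/a^2\to M_N(\lambda)$. Likewise, $H_Q(\mu/a^2)/a^2\to G_N(\mu)$.*

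*Proof.* The law $P_a$ of $\varphi^a=(\xi-\lfloor Q/2\rfloor)/a$ converges to that of $\varphi$, with bounded fourth moments, by Riemann sums. Let $\sigma^a$ be a posterior sample rescaled in the same way. It also has law $P_a$, and $H_B/a^2=\frac12E(\varphi_0^a-\sigma_0^a)^2$. By uniform integrability, it suffices to prove that $(\varphi^a,\sigma^a)$ converges in law to the corresponding pair in (10).

The likelihood of $\sigma$ relative to the true picture is $\exp\sum_iV_i^a(\sigma_i-\varphi_i^a)$. Here $V_i^a$ is a two-sided random walk with one step for each layer crossed. We continue it beyond the available layers by independent steps, so that it is independent of $\varphi^a$. For the Gaussian channel the steps are Gaussian, with mean $-s/2$ and variance $s$. For the binary channel they are $\pm\beta_\tau$, with mean $-\beta_\tau\tanh(\beta_\tau/2)\sim-s/2$ and variance asymptotic to $s$.

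By Donsker's theorem and Skorokhod's representation, we may assume that $\varphi^a\to\varphi$ and that $V_i^a\to V_i$ locally uniformly, almost surely. A likelihood ratio has expectation one. Hence the expected contribution of $\{|\sigma|>R\}$ to its $P_a$-integral is $P_a(|\sigma|>R)$, which is uniformly small for large $R$. The numerator and denominator of the posterior average of any bounded continuous function therefore converge in probability. The limiting denominator is positive, and the claim follows.

For direct transmission the same argument applies with $V_i(u)=\sqrt\mu\,z_iu-\mu u^2/2$. ∎

We recall the Markov property of the free field. Given $\varphi$ outside a smaller square, the field inside is a known function plus an independent free field with zero boundary values. The known function can be removed from (9) by shifting $x$ at each pixel. Since revealing data reduces the error, $M_N$ increases with $N$. We put $M=\lim_NM_N$.

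The following facts about lattice Green functions are standard; for (11) see Ref. [13]. With $\gamma$ denoting Euler's constant,

$$
\begin{gathered}
G_N(0)=\frac{\ln N}{2\pi}+O(1),\qquad \lim_{N\to\infty}E(\varphi_i-\varphi_j)^2=2U(i-j),\\
U(i)=\frac{\ln|i|}{2\pi}+\gamma_0+o(1)\quad(|i|\to\infty),\qquad\gamma_0=\frac{2\gamma+\ln8}{4\pi}.
\end{gathered}\tag{11}
$$

Also, $G_N(\mu)$ tends to $G(\mu)=\frac{2}{\pi(4+\mu)}\mathbf K\big(\frac4{4+\mu}\big)$, where $\mathbf K$ is the complete elliptic integral as a function of the modulus. This is a decreasing bijection of $(0,\infty)$, with

$$
G(\mu)=\frac1{4\pi}\ln\frac{32}\mu+o(1)\quad(\mu\to0),\qquad G(\mu)\sim\frac1\mu\quad(\mu\to\infty).\tag{12}
$$

We show next that $0<M<\infty$. Since $G_N$ and $G$ are continuous and strictly monotone, the solution of (3) converges together with the errors. The limits in Theorem 2 thus exist, and

$$
r(\lambda)=\frac{\lambda}{\mu\sqrt{M(\lambda)}},\qquad\text{where } G(\mu)=M(\lambda).\tag{13}
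$$

### B. Weak noise

Let $Z(u)=e^{B(u)-|u|/2}$, with $B$ a two-sided standard Brownian motion. Rubin and Song [6] proved that

$$
E\left(\frac{\int uZ(u)\,du}{\int Z(u)\,du}\right)^2=16\zeta(3).
$$

Estimate $\varphi_0$ from $Y_0$ alone, by the posterior mean for a flat prior. By Brownian scaling, the error has the law of the above ratio divided by $\lambda$. Hence $M(\lambda)\le16\zeta(3)/\lambda^2$.

Conversely, $M\ge M_0>0$, where $M_0$ refers to a single pixel with prior variance $1/4$. Write $n_v$ for the centered Gaussian density of variance $v$. For this pixel, $\lambda$ times the error has the law of the same ratio with the weight $n_{1/4}(\varphi_0+u/\lambda)$ inserted in both integrals. Dominated convergence and Fatou's lemma give $\liminf_{\lambda\to\infty}\lambda^2M_0\ge16\zeta(3)$.

Together with (12) and (13), this proves part (ii) of Theorem 2.

## V. LOWER BOUND FOR STRONG NOISE

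### A. An inequality of Cramér–Rao type

The signal in (9) is discontinuous in $\varphi_i$, so the Fisher information is infinite and the van Trees inequality gives nothing. Generalizations to irregular models are discussed in Ref. [14]. We derive a bound suited to (9), in which the Fisher information is replaced by

$$
\rho_i(\lambda)=E\int p_i(x)^2\,dx ,
$$

where $p_i$ is the posterior density of $\varphi_i$. By Jensen's inequality, $\rho_i$ increases when more data are revealed. In particular it increases with $\lambda$.

**Proposition 4.** *Let $\varphi$ be a centered Gaussian vector with any positive definite inverse covariance $A$, observed through (9). Put $C(\lambda)=E\operatorname{Cov}(\varphi\mid Y)$. For $0<\lambda<\lambda_1$ and every vector $h$,*

$$
h\cdot C(\lambda)^{-1}h\le h\cdot Ah+\frac{\lambda\lambda_1}{\lambda_1-\lambda}\sum_i\rho_i(\lambda_1)\,h_i^2 .\tag{14}
$$

*Proof.* Work at a parameter $t\in[\lambda,\lambda_1]$, and put $\chi_{ji}(x)=\operatorname{Cov}(\varphi_j,\mathbf 1\{\varphi_i>x\}\mid Y)$. We differentiate the posterior mean $\langle\sigma_j\rangle$ with respect to the true value $\varphi_i$, keeping the noise fixed. In (10) the term $B_i(\varphi_i)$ cancels against the normalization, and the remaining dependence is through $-t|\sigma_i-\varphi_i|/2$. Therefore

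$$
\frac{\partial\langle\sigma_j\rangle}{\partial\varphi_i}=t\,\chi_{ji}(\varphi_i).
$$

This derivative is integrable, because $|\chi_{ji}|\le\operatorname{Var}(\varphi_j\mid Y)^{1/2}$. Gaussian integration by parts gives

$$
(CA)_{ji}=E\big[(\varphi_j-\langle\sigma_j\rangle)(A\varphi)_i\big]=\delta_{ji}-t\,E\int\chi_{ji}(x)\,p_i(x)\,dx .\tag{15}
$$

In the last step we used that, given $Y$, the true value $\varphi_i$ has density $p_i$. This is the Nishimori identity.

The matrix $C(t)$ is positive definite, since the posterior has a density. Define

$$
q(t)=h\cdot(C(t)^{-1}-A)h,\qquad u=C(t)^{-1}h,\qquad\chi_i=\sum_ju_j\chi_{ji}.
$$

Multiplying (15) by $u_jh_i$ and summing gives the first equation below. The second follows from $q'=-u\cdot C'u$ and (7):

$$
q=t\,E\sum_ih_i\int\chi_i\,p_i\,dx,\qquad q'=E\sum_i\int\chi_i^2\,dx .
$$

Put $R=\sum_i\rho_i(\lambda_1)h_i^2$, which we may assume finite. The Cauchy–Schwarz inequality yields $q^2\le t^2Rq'$.

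If $q(\lambda)\le0$ there is nothing to prove. Otherwise $q$ stays positive, and $-(1/q)'\ge1/(t^2R)$. Integrating from $\lambda$ to $\lambda_1$ gives $1/q(\lambda)\ge(1/\lambda-1/\lambda_1)/R$, which is (14). ∎

### B. Application to the square lattice

It remains to bound a quantity that involves only one pixel.

**Lemma 5.** *Let $i\in D_{N-\ell}$. Let $v_\ell=G_\ell(0)$, let $v^*$ be the largest variance of a pixel of the free field on $D_\ell$, and put $t=\lambda_1|D_\ell|\sqrt{v^*}$. With $z$ standard Gaussian,*

$$
\rho_i(\lambda_1)\le\frac{e^{3t/2}\,Ee^{t|z|}}{2\sqrt{\pi v_\ell}} .
$$

*Proof.* Reveal the field outside $i+D_\ell$. This increases $\rho_i$ and reduces the problem to the central pixel of a free field $\eta$ on $D_\ell$.

Let $\bar b=Eb(\eta)$. As reference law $P^0$ take the data with the deterministic signal $\sqrt{\lambda_1}\,\bar b$ and noise $W$. The likelihood ratio of $\eta$ is

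$$
\mathcal Z_\eta=\exp\Big[\sqrt{\lambda_1}\,(b(\eta)-\bar b)\cdot W-\tfrac{\lambda_1}2\|b(\eta)-\bar b\|^2\Big].
$$

Let $\mathcal Z$ be its average over $\eta$, and $\mathcal Z(x)$ its average given $\eta_0=x$. The term linear in $W$ averages to zero. Moreover, $E\|b-\bar b\|^2\le E|\eta|_1\le t/\lambda_1$. Jensen's inequality therefore gives $\mathcal Z\ge e^{-t/2}$ almost surely.

The posterior density of $\eta_0$ is $n_{v_\ell}(x)\mathcal Z(x)/\mathcal Z$. Hence

$$
\begin{aligned}
\rho_i&\le\int n_{v_\ell}(x)^2\,E^0\frac{\mathcal Z(x)^2}{\mathcal Z}\,dx\\
&\le e^{t/2}\int n_{v_\ell}(x)^2\,E\Big[e^{\lambda_1(b(\eta)-\bar b)\cdot(b(\eta')-\bar b)}\,\Big|\,\eta_0=\eta_0'=x\Big]dx,
\end{aligned}
$$

where $\eta'$ is an independent copy of $\eta$. By convexity, $\|b(\eta)-\bar b\|^2\le|\eta|_1+E|\eta|_1$. The exponent is thus at most $t+\frac{\lambda_1}2(|\eta|_1+|\eta'|_1)$.

The weight $n_{v_\ell}^2$ equals $n_{v_\ell/2}/(2\sqrt{\pi v_\ell})$. When $x$ has density $n_{v_\ell/2}$, every $\eta_j$ and $\eta_j'$ is a centered Gaussian variable of variance at most $v^*$. Hölder's inequality, applied to the $2|D_\ell|$ factors, bounds the mean of $e^{\lambda_1(|\eta|_1+|\eta'|_1)/2}$ by $Ee^{t|z|}$. ∎

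Now let $\lambda\to0$, and choose

$$
\Lambda=\ln(1/\lambda),\qquad\lambda_1=\lambda\Lambda,\qquad\ell=\lfloor\lambda^{-1/2}\Lambda^{-2}\rfloor .
$$

Variances increase with the domain, so $v^*\le G_{2\ell}(0)=O(\Lambda)$ and $t\to0$. By (11), $2\sqrt{\pi v_\ell}\sim\sqrt\Lambda$. For $i\in D_{N-\ell}$, the coefficient of $h_i^2$ in (14) is therefore at most a number $\mu^*=(1+o(1))\lambda/\sqrt\Lambda$, which does not depend on $i$ or $N$.

We use $C_{00}=\sup_h(2h_0-h\cdot C^{-1}h)$ and restrict $h$ to $D_{N-\ell}$. This gives $M_N(\lambda)\ge G_{N-\ell}(\mu^*)$, and hence $M(\lambda)\ge G(\mu^*)$. By (12), this is the lower bound in (6).

## VI. RESTORATION FOR STRONG NOISE

We now construct an estimator that attains (6). It first locates the local mean gray level roughly. It then makes one linear correction, as in the one-step estimators of classical statistics.

### A. Weighted average of the layers

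For small $\lambda$, define a large length $L$ and a variance $v$ by

$$
v=\frac{\ln L}{2\pi},\qquad\lambda=\frac{2\sqrt{\pi v}}{L^2}.
$$

Then

$$
v=\frac1{4\pi}\Big[\ln\frac1\lambda+\frac12\ln\ln\frac1\lambda\Big]+o(1).\tag{16}
$$

Let $f_*(x)=K_0(|x|)/2\pi$, with $K_0$ the modified Bessel function. This is the probability density on $\mathbb R^2$ that solves $f_*-\Delta f_*=\delta_0$. Fix a small $\epsilon>0$, and let $f$ be the normalized restriction of $f_*$ to $\epsilon\le|x|\le1/\epsilon$. Put

$$
w_i=\frac{f(i/L)}{\sum_jf(j/L)},\qquad\bar\varphi=\sum_iw_i\varphi_i,\qquad y_i=\varphi_i-\bar\varphi,\qquad c_{ij}=Ey_iy_j .
$$

In this section, constants depend only on $\epsilon$, and $N$ is sufficiently large for each given $\lambda$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

Since $w_i=O(L^{-2})$, Eq. (11) gives $c_{ij}=\frac1{2\pi}\ln\frac L{1+|i-j|}+O(1)$ for $|i|,|j|\le L/\epsilon$. In particular,

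$$
c_{ii}=v+O(1),\qquad\sum_{i,j}w_iw_j\big(|c_{ij}|+c_{ij}^2\big)=O(1).\tag{17}
$$

Suppose that a function $\Psi(y)$ satisfies $|\partial_i\Psi|\le\kappa w_i$. By (17), it is $O(\kappa)$-Lipschitz as a function of the underlying independent Gaussian variables. The Gaussian concentration inequality [15] then gives

$$
P(|\Psi-E\Psi|>x)\le2e^{-cx^2/\kappa^2}.\tag{18}
$$

Define the odd increasing function $g(u)=2\sqrt{\pi v}\int_0^un_v$. It satisfies

$$
|g|\le\sqrt{\pi v},\qquad g'(u)=\sqrt2\,e^{-u^2/2v},\qquad|g''|=O(v^{-1/2}).
$$

From the data we form

$$
S(t)=\frac{2\sqrt{\pi v}}{\sqrt\lambda}\sum_iw_i\int n_v(x-t)\,Y_i(dx)-\sqrt{\pi v}
=\sum_iw_i\,g(\varphi_i-t)+X(t).\tag{19}
$$

The noise $X$ is a centered stationary Gaussian process, independent of $\varphi$, with

$$
EX(t)X(t')=\nu\,e^{-(t-t')^2/4v},\qquad\nu=L^2\sum_iw_i^2\to\int f^2 .\tag{20}
$$

Let $\theta$ be the smallest integer $k$ that maximizes $\int_0^kS(t)\,dt$. It exists because this integral divided by $|k|$ tends to $-\sqrt{\pi v}$ almost surely. Our estimator is

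$$
\hat\varphi=\theta+S(\theta).
$$

### B. Accuracy of the estimator

**Lemma 6.** *The offset $\delta=\theta-\bar\varphi$ satisfies $P(j\le|\delta|<j+1)=O(e^{-cj})$ for integers $j\ge0$.*

*Proof.* Let $j\ge1$. For $u\ge0$ put

$$
m(u)=u\min(u,\sqrt v),\qquad F(u)=\int_0^u\sum_iw_i\,g(y_i-t)\,dt .
$$

The function $F$ is concave, and $F(0)=0$. We have

$$
Eg(y_i-t)=-2\sqrt{\pi v}\;P\big(0<z<t/\sqrt{v+c_{ii}}\big).
$$

Hence $EF(u)\le-4c_1m(u)$ for some constant $c_1>0$, and $EF(1)=O(1)$. Also, $|\partial_iF(u)|=O(w_i\min(u,\sqrt v))$. By (18), outside an event of probability $O(e^{-cm(j)})$,

$$
F(j)\le-2c_1m(j),\qquad F(1)\ge-c_1m(j).
$$

Let $\theta_j$ be the integer in $[\bar\varphi+j,\bar\varphi+j+1)$. When these two inequalities hold, concavity gives

$$
F(\theta_j-\bar\varphi)\le-2c_1m(j),\qquad F(\theta_0-\bar\varphi)\ge\min(0,F(1))\ge-c_1m(j).
$$

If moreover $\theta=\theta_j$, then $\int_{\theta_0}^{\theta_j}S\ge0$. By (19), this forces $\int_{\theta_0}^{\theta_j}X\ge c_1m(j)$. Given $\varphi$, the last integral is a centered Gaussian variable, with variance $O(m(j))$ by (20). So this event also has probability $O(e^{-cm(j)})$.

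Finally, $m(j)\ge j$ once $v\ge1$. Negative offsets are treated symmetrically. ∎

**Lemma 7.** *We have $\hat\varphi=\bar\varphi+X(\bar\varphi)+e$, where $\|e\|_2=O(v^{-1/2})$.*

*Proof.* Taylor expansion of (19) gives

$$
e=\sum_iw_i\,g(y_i)+\delta\Big[1-\sum_iw_i\,g'(y_i)\Big]+O\Big(\frac{\delta^2}{\sqrt v}\Big)+\big[X(\theta)-X(\bar\varphi)\big].\tag{21}
$$

By Lemma 6, all moments of $\delta$ are bounded. This settles the third term.

The normalization of $g$ was chosen so that

$$
\alpha_i:=Eg'(y_i)=\sqrt2\,(1+c_{ii}/v)^{-1/2}=1+O(1/v).
$$

Apply (18) with $\kappa=O(v^{-1/2})$. The bracket in the second term then has $L^4$ norm $O(v^{-1/2})$, which settles that term.

For the first term, put $R_i=g(y_i)-\alpha_iy_i$. Since $\sum_iw_iy_i=0$,

$$
\sum_iw_i\,g(y_i)=\sum_iw_iR_i+\sum_iw_i(\alpha_i-1)y_i .
$$

The last sum has $L^2$ norm $O(v^{-1/2})$. Each $R_i$ has variance $O(v)$, and it is orthogonal to $1$ and to $y_i$ by Gaussian integration by parts. Its Hermite expansion thus has no terms of degree below two. It follows that

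$$
|ER_iR_j|\le\frac{c_{ij}^2}{c_{ii}c_{jj}}\|R_i\|_2\|R_j\|_2=O(c_{ij}^2/v).
$$

By (17), $\|\sum_iw_iR_i\|_2=O(v^{-1/2})$.

For the fourth term, consider the event $j\le|\delta|<j+1$. On it, $\theta$ is one of two integers $k$ determined by $\varphi$. For each of them, (20) gives $\|X(k)-X(\bar\varphi)\|_4=O((j+1)/\sqrt v)$. The Cauchy–Schwarz inequality and Lemma 6 now give

$$
E[X(\theta)-X(\bar\varphi)]^2=O\Big(\frac1v\sum_j(j+1)^2e^{-cj/2}\Big)=O(1/v).\qquad∎
$$

### C. Mean square error

We have $\varphi_0-\hat\varphi=y_0-X(\bar\varphi)-e$. The variable $X(\bar\varphi)$ is independent of $\varphi$ and has variance $\nu$. The cross term between $y_0$ and $e$ needs care, because $\|y_0\|_2$ is of order $\sqrt v$.

Let $\ell=\lfloor\epsilon L/2\rfloor$. The weights vanish on $D_\ell$. By the Markov property, $y_0=\eta_0+y_0'$, where $y_0'$ depends only on the field outside $D_\ell$, and $\eta_0$ is independent of that field and of the noise. Thus $E\eta_0e=0$, while $\|y_0'\|_2^2=c_{00}-G_\ell(0)=O(1)$. Therefore $Ey_0e=O(v^{-1/2})$, and

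$$
E(\varphi_0-\hat\varphi)^2=c_{00}+\nu+O(v^{-1/2}).
$$

As $N\to\infty$, $c_{00}$ tends to $2\sum_iw_iU(i)-\sum_{i,j}w_iw_jU(i-j)$. Equation (11) and Riemann sums give

$$
M(\lambda)\le v+\gamma_0+\mathcal E(f)+o(1),
$$

where

$$
\mathcal E(f)=\frac1\pi\int f(x)\ln|x|\,dx-\frac1{2\pi}\iint f(x)f(x')\ln|x-x'|\,dx\,dx'+\int f^2 .
$$

As $\epsilon\to0$, $\mathcal E(f)\to\mathcal E(f_*)$ by dominated convergence. To evaluate this limit we use

$$
\frac1{2\pi}\int f_*(x')\ln|x-x'|\,dx'=\frac{\ln|x|}{2\pi}+f_*(x).
$$

Both sides have Laplacian $f_*$, and their difference vanishes at infinity. We insert this identity in $\mathcal E$, and use it once more with $x\to0$. The result is

$$
\mathcal E(f_*)=\frac1{2\pi}\int f_*(x)\ln|x|\,dx=\frac{\ln2-\gamma}{2\pi}.
$$

Thus $\gamma_0+\mathcal E(f_*)=(\ln32)/4\pi$. Together with (16), this is the upper bound in (6).

**Completion of the proof of Theorem 2.** By (6) and (12), the solution of $G(\mu)=M(\lambda)$ satisfies $\mu\sim\lambda/\sqrt{\ln(1/\lambda)}$ as $\lambda\to0$. Equation (13) then gives $r\to2\sqrt\pi$, which proves (i). Part (ii) was proved in Sec. IV B.

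The function $M$ is positive, finite and monotone. By (13), $r$ is therefore bounded away from $0$ and $\infty$ on each compact subinterval of $(0,\infty)$. Together with the two limits, this proves (iii). ∎

## VII. SUMMARY AND DISCUSSIONS

We have determined how much noise direct transmission can afford before it loses to bit-decomposed data. For ferromagnetic priors and Gaussian channels, the exchange rate ranges exactly over values between the attained bounds $1$ and $Q-1$. The comparison in Ref. [3] was made at the upper end of this range. There the layers are never worse under Bayes-optimal restoration, whatever the prior. The standard pictures of Ref. [3] for which direct transmission was better do not contradict this, since they are not samples of the prior used to restore them.

In the many-level limit on the square lattice, the exchange rate is much smaller than $Q-1$. It is about $3.54\sqrt{H_B}$ for strong noise and about $4.39\sqrt{H_B}$ for weak noise, and it is of order $\sqrt{H_B}$ in between. Intuitively, only the layers within the width of the posterior distribution are informative, and the noise in the remaining layers does no harm. At equal degradation the layers thus gain a factor of order $Q/\sqrt{H_B}$ in equivalent noise variance. This gives a quantitative form to the expectation that bit decomposition is most useful for smooth pictures with many levels.

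Two questions remain open. We have not shown that $r(\lambda)$ stays between its two limiting values. Also, Theorem 2 takes the limit of many levels before that of a large picture. At fixed $Q$ the discreteness of the levels can matter, as can the bounds $0$ and $Q-1$, and there we have proved only Theorem 1.

## References

[1] H. Nishimori and K. Y. M. Wong, Phys. Rev. E **60**, 132 (1999).

[2] J. Inoue and D. M. Carlucci, *Image restoration using the Q-Ising spin glass*, arXiv:cond-mat/0006389.

[3] T. Tadaki and J. Inoue, *Multi-state image restoration by transmission of bit-decomposed data*, arXiv:cond-mat/0104164.

[4] G. Aishwarya and D. Li, *The Kneser–Poulsen phenomena for entropy*, arXiv:2409.03664.

[5] I. A. Ibragimov and R. Z. Khas'minskii, Probl. Peredachi Inf. **11**(3), 31 (1975).

[6] H. Rubin and K.-S. Song, Ann. Statist. **23**, 732 (1995).

[7] A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction* (Springer, 1993).

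[8] M. Li and S. Ghosal, *Bayesian detection of image boundaries*, arXiv:1508.05847.

[9] B. Dembin, D. Elboim and R. Peled, *Minimal surfaces in strongly correlated random environments*, arXiv:2504.10379.

[10] M. Fujisaki, G. Kallianpur and H. Kunita, Osaka J. Math. **9**, 19 (1972).

[11] D. Slepian, Bell Syst. Tech. J. **41**, 463 (1962).

[12] C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, Commun. Math. Phys. **22**, 89 (1971).

[13] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction* (Cambridge University Press, 2010), Chap. 4.

[14] K. Takatsu and A. K. Kuchibhotla, *Generalized van Trees inequality: Local minimax bounds for non-smooth functionals and irregular statistical models*, arXiv:2405.06437.

[15] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).
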